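# APPROXIMATE QUASI-SUBGRADIENTS IN FEW SUBSPACES AND SURROGATE DUALITY WITH k CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## 1. *Introduction*

The quasi-conjugate theory of Greenberg and Pierskalla [7] describes surrogate duality through the function
$$f^{**}(x)=\sup_{y\in R^n}\ \inf\{f(w)\mid w\cdot y\ge x\cdot y\}.$$
Its central statements (Theorems 5 and 9 of [7]) are that $f^{**}$ convexifies compact level sets, and that some multiplier $y$ attains the value $f(x)$ wherever $f(x)=f^{**}(x)$. The second statement needs a further hypothesis, as we recall in section 2. The qualitative picture is now well understood. The function $f^{**}$ is the evenly quasi-convex hull of $f$ [12, 13], upper semi-continuous quasi-convex functions have optimal multipliers (see [14]), and matrix multipliers give attainment without regularity [8]. In these results the multiplier is sought in the whole space, anew for each $x$.

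Here we determine how much of the multiplier space is needed for all $x$ in the unit ball at once. Let $1\le k\le n-1$ and
$$\theta=\frac{n-k}{2n-k-1}.$$
For an arbitrary $f:R^n\to[-\infty,\infty]$ we find $O(\varepsilon^{-n\theta})$ subspaces of dimension $k$ with the following property. For every $x$ in the ball, they contain a multiplier whose value is at least the infimum of $f^{**}$ within distance $\varepsilon$ of $x$. No convexity, semi-continuity or boundedness of level sets is assumed. For convex 1-Lipschitz $f$, only $O(\varepsilon^{-(n-1/2)\theta})$ subspaces are needed to come within $\varepsilon$ of $f(x)$.

Both exponents are best possible for every $n$ and $k$. In each case a single Lipschitz function requires that many subspaces for all small $\varepsilon$, up to a power of $\log(1/\varepsilon)$. We do not remove this logarithmic factor.

The parameter $k$ is the number of constraints in a multiple surrogate relaxation [6, 9]. We therefore obtain the optimal exponent for the length of a list of such relaxations that serves a whole ball of right-hand sides. This exponent is already achieved by relaxations of the simple type in [5], which keep $k-1$ constraints and aggregate the rest.

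The closest earlier work concerns polytope approximation. For level sets inside the ball, a net of directions gives $O(\varepsilon^{-(n-k)})$ subspaces. If $f$ is also quasi-convex and Lipschitz on the ball, the theorem of Dudley and Bronshtein–Ivanov [3, 4], used level by level, gives $O(\varepsilon^{-(n+1)/2})$. Used on the epigraph of a convex Lipschitz function, it gives $O(\varepsilon^{-n/2})$. Our general exponent is below the first two when $k\le n-2$, and our convex exponent is below all three for every $k$. Truncation of the supremum to finitely many $y$, for continuous quasi-convex $f$, appears in [11].

Our upper bounds borrow the volume reciprocity between Macbeath regions and their polars from [1, 10], and random choice followed by repair from Rogers [16]. The lower bounds use a discrete form of Berman's local nondeterminism [2].

Section 2 contains definitions and two geometric lemmas. Section 3 proves the upper bounds and section 4 the lower bounds. Section 5 applies both to surrogate duality. Standard convex analysis is used as in [15].

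## 2. *Definitions and fundamental properties*

We fix $n\ge2$ and $1\le k\le n-1$, and put
$$d=n-1,\qquad \ell=n-k,\qquad\text{so that}\qquad 1\le\ell\le d,\qquad\theta=\frac{\ell}{d+\ell}.$$
The closed unit ball is $B$. We write $a\lesssim b$ if $a\le Cb$ with $C$ depending only on $n$.

For $f:R^n\to[-\infty,\infty]$, the $z$-quasi-conjugate is $f_z^*(y)=z-\inf\{f(w)\mid w\cdot y\ge z\}$. The value of the multiplier $y$ at $x$ is
$$\varphi(x,y)=x\cdot y-f^*_{x\cdot y}(y)=\inf\{f(w)\mid w\cdot y\ge x\cdot y\},$$
so $f^{**}(x)=\sup_y\varphi(x,y)$. Let $f^q$ be the greatest quasi-convex minorant of $f$. Then $f^{**}\le f^q\le f$ and $\{f^q<c\}=\operatorname{conv}\{f<c\}$.

**Definition:** A vector $y$ is an *$\eta$-quasi-subgradient* of $f$ at $x$ if $\varphi(x,y)\ge f(x)-\eta$. For $\eta=0$ this is the quasi-subgradient of [7].

**Example:** On the triangle $0\le w_2\le w_1\le1$ let $f(w)=w_2/w_1$, with $f(0)=0$, and let $f=+\infty$ elsewhere. The level sets are compact and convex, so $f=f^{**}$. Let $x$ be interior to the triangle. A quasi-subgradient $y$ at $x$ would satisfy $w\cdot y<x\cdot y$ whenever $f(w)<f(x)$. Taking $w=0$ gives $x\cdot y>0$. But for small $\eta>0$ the point $(1+\eta)x$ is a limit of such $w$, which gives $x\cdot y\le0$.

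Thus exact attainment, as asserted in Theorem 9 of [7], can fail on an open set. A theorem about arbitrary $f$ must allow some tolerance.

For a convex 1-Lipschitz $g:R^n\to R$ with conjugate $g^\vee$, the $\varepsilon$-subdifferential
$$\partial_\varepsilon g(x)=\{p\mid g(x)+g^\vee(p)-x\cdot p\le\varepsilon\}$$
is a compact convex subset of $B$.

**Definition:** Let $J$ be a set of $\ell+1$ coordinates and $v$ a unit vector in $R^J$. The *sheet* $E(J,v)$ is
$$\{p\in R^n\mid p_J=\lambda v\text{ for some }\lambda\ge0\}.$$
A *random sheet* has $J$ and then $v$ chosen uniformly. For compact $A$, let $\pi(A)$ be the probability that a random sheet meets $A$.

**Note:** A sheet is half of a $k$-dimensional subspace, and every vector lies in some sheet. The pairs $(J,v)$ form a compact space, in which those whose sheet meets a given compact set form a closed subset.

**Lemma 1:** Let $A\subset B$ be compact and convex, $p_0\in A$ and $0<\varepsilon\le1$. There is a box $U\subset B$, centered at the origin, such that
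$$|u\cdot(p-p_0)|\le\varepsilon/10\qquad(u\in U,\ p\in A),$$
and at least one of the following holds:

(a) $\operatorname{vol}U\cdot\operatorname{diam}A\cdot\pi(A)^{d/\ell}\gtrsim\varepsilon^n$.

(b) $U$ contains a $k$-dimensional ball of radius $1/(10n)$.

**Proof:** For $i=1,\dots,n$ choose $p_i\in A$ at the greatest distance $a_i$ from the affine hull of $p_0,\dots,p_{i-1}$. Then $a_1\ge\dots\ge a_n$ and $a_1\le\operatorname{diam}A\le2a_1$. Orthonormalize the vectors $p_i-p_0$, completing arbitrarily once $a_i=0$. The resulting basis $b_1,\dots,b_n$ satisfies $|b_i\cdot(p-p_0)|\le a_i$ on $A$. Hence the box
$$U=\Big\{\sum_i t_ib_i\ \Big|\ |t_i|\le\frac{\varepsilon}{10n\max(a_i,\varepsilon)}\Big\}$$
has the first property. If $a_{\ell+1}<\varepsilon$, its last $n-\ell=k$ half-widths equal $1/(10n)$, and (b) holds.

Suppose $a_{\ell+1}\ge\varepsilon$. The simplex on $p_0,\dots,p_{\ell+1}$ has volume $a_1\cdots a_{\ell+1}/(\ell+1)!$. By the Cauchy–Binet formula, the projection $A_J$ of $A$ on some set $J$ of $\ell+1$ coordinates has volume $\gtrsim a_1\cdots a_{\ell+1}$. This projection lies in the unit ball and meets each ray in a set of length at most $2a_1$. Polar coordinates in $R^J$ therefore give
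$$\pi(A)\gtrsim a_2\cdots a_{\ell+1}.$$
Among the $d$ numbers $\max(a_i,\varepsilon)$, $i\ge2$, the largest $\ell$ are $a_2,\dots,a_{\ell+1}$. Comparing geometric means,
$$\prod_{i=1}^n\max(a_i,\varepsilon)\le a_1(a_2\cdots a_{\ell+1})^{d/\ell}\lesssim\operatorname{diam}A\cdot\pi(A)^{d/\ell}.$$
This is (a). Q.E.D.

Boxes of type (b) will be counted by slicing them and applying packing arguments of the kind used in [3, 4].

**Lemma 2:** Let $H$ be an $\ell$-dimensional affine subspace, and let $z_1,\dots,z_N\in H\cap5B$, $p_1,\dots,p_N\in B$ and $0<\varepsilon\le1$.

(i) If $p_i\cdot(z_i-z_j)\ge\varepsilon$ for all $i<j$, then $N\lesssim\varepsilon^{-(\ell+1)/2}$.

(ii) If $(p_i-p_j)\cdot(z_i-z_j)\ge\varepsilon$ for all $i<j$, then $N\lesssim\varepsilon^{-\ell/2}$.

(iii) There are $\lesssim1$ affine subspaces of dimension $\ell$ such that every $k$-dimensional ball of radius $1/(10n)$ in $5B$ meets one of them.

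**Proof:** In (i) and (ii) we may replace each $p_i$ by its projection on the direction space of $H$.

(i) For $i<N$ we have $p_i\ne0$, and rescaling $p_i$ to unit length preserves the hypothesis. Consider the caps
$$\{w\in H\mid |w-z_i|\le1,\ p_i\cdot(w-z_i)>1-\varepsilon\},\qquad i<N.$$
If $j>i$ and $|w-z_j|\le1$, then $p_i\cdot(w-z_i)\le1-\varepsilon$. So the caps are disjoint. They lie in $H\cap6B$, and each has $\ell$-dimensional volume $\gtrsim\varepsilon^{(\ell+1)/2}$.

(ii) Since $|a+b|^2\ge4a\cdot b$, the points $z_i+p_i\in H\cap6B$ are at mutual distances at least $2\sqrt\varepsilon$.

(iii) By Cauchy–Binet, the projection of the plane of the ball on some set $I$ of $k$ coordinates has determinant at least $2^{-n/2}$ in absolute value. Its singular values are at most 1, so each is at least $2^{-n/2}$. The image of the ball thus contains a ball of radius $r=2^{-n/2}/(10n)$, and hence a point $\zeta\in(r/n)Z^I$. We take the subspaces $\{z\mid z_I=\zeta\}$ for all $I$ and all such lattice points with $|\zeta|\le5$. Q.E.D.

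## 3. *Approximate quasi-subdifferential theory*

We first show that few sheets meet a large family of approximate subdifferentials. The existence theorems for multipliers follow from this.

**Theorem 1:** Let $0<\varepsilon\le1$.

(i) Let $\mathcal K$ be a family of nonempty closed convex sets, totally ordered by inclusion, and let $g_K=\operatorname{dist}(\cdot,K)$. There are $\lesssim\varepsilon^{-n\theta}$ sheets whose union meets $\partial_{3\varepsilon}g_K(x)$ whenever $K\in\mathcal K$, $x\in4B$ and $g_K(x)=4\varepsilon$.

(ii) Let $g:R^n\to R$ be convex and 1-Lipschitz. There are $\lesssim\varepsilon^{-(n-1/2)\theta}$ sheets whose union meets $\partial_{3\varepsilon}g(x)$ for every $x\in4B$.

**Proof:** We treat both parts together. In case (i) put $\mathcal G=\{g_K\mid K\in\mathcal K\}$, $t\equiv4\varepsilon$ and $\nu=1$. In case (ii) put $\mathcal G=\{g\}$, $t=g$ and $\nu=\sqrt\varepsilon$.

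A *test* is a pair $(g,x)\in\mathcal G\times4B$ with $g(x)=t(x)$. A sheet *serves* the test if it meets $\partial_{3\varepsilon}g(x)$. We must serve all tests with $\lesssim N$ sheets, where
$$N=\lceil(\nu\varepsilon^{-n})^\theta\rceil.$$
Lists of sheets of a fixed length form a compact space, and serving a given test is a closed condition. By the finite intersection property, it suffices to prove a uniform bound for finitely many tests. We may then take $\mathcal G$ finite.

Define
$$s_g(z,p)=t(z)+g^\vee(p)-z\cdot p,\qquad D_g(z)=\{p\mid s_g(z,p)\le2\varepsilon\}\subset B.$$
Since $\mathcal G$ is totally ordered, the sets $D_g(z)$ are nested for each fixed $z$.

*Step 1: cells.* For a test $(g,x)$ choose $p_0\in\partial g(x)$ and apply Lemma 1 to $A=\partial_\varepsilon g(x)$. Call $Q=x+U\subset5B$ the *cell* of the test.

The function $s(p)=s_g(x,p)$ is convex and nonnegative, vanishes at $p_0$, and satisfies $A=\{s\le\varepsilon\}$. If $s(p)<\infty$, then $p_0+\varepsilon(p-p_0)/(\varepsilon+s(p))\in A$, so
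$$|u\cdot(p-p_0)|\le(\varepsilon+s(p))/10\qquad(u\in U).\tag{1}$$
For $z=x+u\in Q$ we have
$$s_g(z,p)-s(p)=[\,t(z)-t(x)-u\cdot p_0\,]-u\cdot(p-p_0).$$
The bracket is at most $\varepsilon/2$ in absolute value. In case (i) this follows from (1) with $p=0$, because $s(0)=4\varepsilon$. In case (ii) the bracket equals $\sup_p\{u\cdot(p-p_0)-s(p)\}$, which lies in $[0,\varepsilon/10]$ by (1).

Hence $|s_g(z,p)-s(p)|\le(6\varepsilon+s(p))/10$. It follows that for all $z\in Q$,
$$A\subset D_g(z)\subset\partial_{3\varepsilon}g(x),\qquad s_g(z,p_0)\le\varepsilon/2.\tag{2}$$

*Step 2: diameters.* There is a continuous function $\rho$ such that, for all $g\in\mathcal G$,
$$\operatorname{diam}D_g(z)\le\rho(z),\qquad\int_{5B}\rho\lesssim\nu.$$
In case (i) take $\rho=2$. In case (ii) let $h=\sqrt\varepsilon$ and
$$\rho(z)=\frac1h\sum_{i=1}^n\big[g(z+he_i)+g(z-he_i)-2g(z)+4\varepsilon\big].$$
For $p,p'\in D_g(z)=\partial_{2\varepsilon}g(z)$, the $i$-th bracket is at least $h|p_i-p'_i|$, which gives the diameter bound. The integral of the second difference along a segment parallel to $e_i$ telescopes, and is at most $2h^2$ because $g$ is 1-Lipschitz. This gives the integral bound.

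*Step 3: random sheets.* Draw $N$ independent random sheets. Let $\omega(z)$ be the largest value of $\pi(D_g(z))$ among those $D_g(z)$ that all $N$ sheets miss, with $\omega(z)=0$ if there is none. This is jointly measurable, since meeting $D_g(z)$ is a closed condition on $z$ and the sheet.

If $\omega(z)>r$, then by nestedness the smallest $D_g(z)$ with $\pi(D_g(z))>r$ is missed. So $\Pr(\omega(z)>r)\le e^{-Nr}$, and the expectation of $\omega(z)^{d/\ell}$ is $\lesssim N^{-d/\ell}$. By Fubini's theorem we can fix the $N$ sheets so that
$$\int_{5B}\rho\,\omega^{d/\ell}\lesssim\nu N^{-d/\ell}.\tag{3}$$

*Step 4: repair.* Go through the tests in increasing order of $g$. Whenever a test is not served by the sheets present, select it and add a sheet containing its subgradient $p_0$. At the end all tests are served.

Number the selected tests in order, with data $g_i,p_i,A_i,Q_i$. Let $i<j$, $z_i\in Q_i$ and $z_j\in Q_j$. The sheet added for test $i$ does not serve test $j$, so $p_i\notin D_{g_j}(z_j)$ by (2). Also $g_i\le g_j$, so $s_{g_i}\ge s_{g_j}$. Thus
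$$s_{g_i}(z_j,p_i)>2\varepsilon,\qquad s_{g_i}(z_i,p_i)\le\varepsilon/2.\tag{4}$$
In particular, the selected cells are disjoint.

*Step 5: counting.* The $N$ random sheets do not serve a selected test. By (2), we have $\omega\ge\pi(A_i)$ and $\rho\ge\operatorname{diam}A_i$ on $Q_i$. Each selected cell of type (a) therefore contributes $\gtrsim\varepsilon^n$ to the integral in (3). Since $1/\theta=1+d/\ell$, the number of such cells is
$$\lesssim\nu\varepsilon^{-n}N^{-d/\ell}\le N.$$

Each selected cell of type (b) meets one of the subspaces in Lemma 2(iii). Fix one such subspace $H$, and choose $z_i\in Q_i\cap H$ for the cells meeting it.

In case (i), subtracting the inequalities (4) gives $p_i\cdot(z_i-z_j)\ge\varepsilon$ for $i<j$. By Lemma 2(i) there are $\lesssim\varepsilon^{-(\ell+1)/2}$ such cells. This is $\lesssim N$, because
$$n\theta-\frac{\ell+1}2=\frac{(\ell-1)(d-\ell)}{2(d+\ell)}\ge0.$$
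In case (ii) we have $s_g\ge0$, so (2) and (4) give
$$(p_i-p_j)\cdot(z_i-z_j)=s_g(z_j,p_i)+s_g(z_i,p_j)-s_g(z_i,p_i)-s_g(z_j,p_j)\ge\varepsilon.$$
By Lemma 2(ii) there are $\lesssim\varepsilon^{-\ell/2}$ such cells. This is $\lesssim N$, because $\ell/2\le d\theta$. Q.E.D.

We can now prove the main existence theorem, which places no condition on $f$.

**Theorem 2:** Let $f:R^n\to[-\infty,\infty]$ be arbitrary, let $W$ be a ball of radius $R$, and let $0<\varepsilon\le R$. There is a union $Y$ of $\lesssim(R/\varepsilon)^{n\theta}$ sheets such that for every $x\in W$ some $y\in Y$ satisfies
$$\varphi(x,y)\ \ge\ \inf_{|u|\le\varepsilon}f^q(x+u)\ \ge\ \inf_{|u|\le\varepsilon}f^{**}(x+u).$$

**Proof:** By translation and scaling we may take $W=B$. Let $\mathcal K$ consist of the closures of the nonempty sets $\{f^q<c\}$, $c\le\infty$. Take the sheets given by Theorem 1(i) with $\varepsilon/4$ in place of $\varepsilon$.

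The members of $\mathcal K$ that miss $2B$ have a convex union. So there is a unit vector $y_0$ with $w\cdot y_0\le-2$ on all of them. Add a sheet containing $y_0$.

Let $x\in B$ and $c=\inf_{|u|\le\varepsilon}f^q(x+u)$. If $\{f^q<c\}$ is empty, any $y$ will do. Otherwise its closure $K$ is at distance at least $\varepsilon$ from $x$. Since $f\ge c$ outside $K$, it suffices to find $y\in Y$ with $w\cdot y<x\cdot y$ for all $w\in K$. If $K$ misses $2B$, take $y_0$.

If $K$ meets $2B$, let $\bar x$ be its nearest point to $x$, so $|x-\bar x|\le3$. Let $x'\in[\bar x,x]$ be at distance $\varepsilon$ from $\bar x$. Then $x'\in4B$ and $g_K(x')=\varepsilon$, so $Y$ contains some $y\in\partial_{3\varepsilon/4}g_K(x')$. For $w\in K$,
$$0=g_K(w)\ge\varepsilon+y\cdot(w-x')-3\varepsilon/4,$$
whence $w\cdot y<x'\cdot y$. In particular $\bar x\cdot y<x'\cdot y$, and therefore $x'\cdot y\le x\cdot y$. Q.E.D.

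**Corollary 2.1:** With $Y$ as in Theorem 2, let $f_Y(x)=\sup_{y\in Y}\varphi(x,y)$. For all $c$ simultaneously,
$$\operatorname{conv}\{f<c\}\subset\{f_Y<c\},\qquad W\cap\{f_Y<c\}\subset\operatorname{conv}\{f<c\}+\varepsilon B.$$

**Proof:** Use $f_Y\le f^q$, Theorem 2, and $\{f^q<c\}=\operatorname{conv}\{f<c\}$. Q.E.D.

**Corollary 2.2:** If $f$ is $L$-Lipschitz on $R^n$, then for every $x\in W$ some $y\in Y$ has $\varphi(x,y)\ge f^{**}(x)-L\varepsilon$. In particular, $Y$ contains an $L\varepsilon$-quasi-subgradient at every $x\in W$ where $f(x)=f^{**}(x)$.

**Proof:** Translating half-spaces gives $\varphi(x+u,y)\ge\varphi(x,y)-L|u|$. Hence $f^{**}(x+u)\ge f^{**}(x)-L|u|$, and Theorem 2 applies. Q.E.D.

These corollaries are the uniform, quantitative forms of Theorems 5 and 9 of [7]. Convexity lowers the exponent.

**Theorem 3:** Let $W$ be a ball of radius $R$, let $0<\varepsilon\le R$ and $L>0$. Suppose that at each point of $W$ the function $f$ is finite and has an ordinary subgradient of norm at most $L$, as happens when $f$ is convex and $L$-Lipschitz on $R^n$. Then some union of $\lesssim(R/\varepsilon)^{(n-1/2)\theta}$ sheets contains an $L\varepsilon$-quasi-subgradient at every $x\in W$.

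**Proof:** Normalize so that $W=B$ and $L=1$. Let $g$ be the supremum of the affine minorants of $f$ with slopes in $B$. Then $g$ is convex and 1-Lipschitz, $g\le f$, and $g=f$ on $B$. Theorem 1(ii), with $\varepsilon/3$ in place of $\varepsilon$, gives sheets containing some $y\in\partial_\varepsilon g(x)$ for each $x\in B$. If $w\cdot y\ge x\cdot y$, then
$$f(w)\ge g(w)\ge g(x)+y\cdot(w-x)-\varepsilon\ge f(x)-\varepsilon.$$
Q.E.D.

## 4. *Lower bounds*

A flat face of a level set forces the multiplier to be close to its normal. We therefore want many faces whose normals are so scattered that no $k$-dimensional subspace comes near many of them. The normals cannot be drawn independently, because the level sets are nested and a face can turn only slowly from one level to the next. We let each normal follow a slow random path that is irregular at every scale.

Fix $\beta\in\{1,2\}$. For a large integer $i$ put
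$$\varepsilon=2^{-i},\qquad\delta=i^{-3}\varepsilon^{(\ell-1/\beta)/(d+\ell)},\qquad\tau=\varepsilon/\delta,\qquad M=\lfloor i^{-4}\varepsilon^{-1/\beta}\rfloor,$$
and let $\mathcal A=8\delta Z^d\cap[1/4,3/4]^d$. We have $\delta\le i^{-3}$ and $\tau\ge\varepsilon$. Since $\ell\le d$, also $\tau/\delta\to0$ as $i\to\infty$. The number of pairs $(a,j)$ with $a\in\mathcal A$ and $1\le j\le M$ is
$$M|\mathcal A|\gtrsim i^{-4}\varepsilon^{-(d+1/\beta)\theta}.\tag{5}$$

**Lemma 3:** For all large $i$ there are points $p(a,j)\in R^d$, indexed by these pairs, such that:

(i) $|p(a,j)-a|\le2\delta$.

(ii) $|p(a,j)-p(a,j')|\le4i\tau|j-j'|$.

(iii) Each affine subspace of dimension at most $k-1$ is within $2\tau$ of $p(a,j)$ for at most $2i^{6n+2}$ pairs $(a,j)$.

**Proof:** Let $h_0$ be the largest integer with $2^{h_0}\tau\le\delta$, so $0\le h_0\le i$. Let $\chi(u)=\max(0,1-|u|)$, and let the vectors $\xi_{a,h,\kappa}$ be independent and uniform in the unit ball of $R^d$. Put
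$$p(a,j)=a+\sum_{h=0}^{h_0}2^h\tau\sum_{\kappa\in Z}\chi(2^{-h}j-\kappa)\,\xi_{a,h,\kappa}.$$
The term of scale $h$ has norm at most $2^h\tau$ and is $2\tau$-Lipschitz in $j$. This gives (i) and (ii).

Fix an affine subspace $V$ of dimension $k-1=d-\ell$. Call $(a,j)$ a *hit* if $p(a,j)$ is within $3\tau$ of $V$, and let $X$ be the number of hits. Only points $a$ within $3\delta$ of $V$ can produce hits, and there are $\lesssim\delta^{\ell-d}$ of these. Order their pairs lexicographically, first by $a$ and then by $j$.

Consider an increasing sequence of pairs ending in $(a,j)$. Put $\Delta=j-j'$ if the preceding pair has the form $(a,j')$, and $\Delta=\infty$ otherwise. Let $h$ be the largest integer in $[0,h_0]$ with $2^h\le\max(1,\Delta/2)$, and let $\kappa$ be an integer nearest to $2^{-h}j$.

The vector $\xi_{a,h,\kappa}$ has coefficient at least $2^{h-1}\tau$ in $p(a,j)$. Its coefficient in each earlier point of the sequence is zero. For $h=0$ this holds because $\kappa=j$. For $h\ge1$, an earlier pair $(a,j'')$ has $2^{-h}j''\le2^{-h}j-2\le\kappa-3/2$.

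Condition on all the other random vectors. The earlier points are then fixed, and $p(a,j)$ is uniform in a ball of radius at least $2^{h-1}\tau$. Since $V$ has codimension $\ell$ and $2^h\ge\min(2^{h_0},\Delta/4)$, the conditional probability of a hit is
$$\lesssim2^{-h\ell}\lesssim(\tau/\delta)^\ell+\Delta^{-\ell}.$$
For fixed earlier pairs, the sum of these bounds over all choices of the last pair is
$$\lesssim M\delta^{\ell-d}(\tau/\delta)^\ell+\sum_{\Delta=1}^M\Delta^{-\ell}\lesssim i^{3(d+\ell)}+i.$$
For large $i$ that sum is therefore at most $\mu=i^{6n}$. By induction on $r$, the expectation of $\binom Xr$ is at most $\mu^r$. Taking $r=i^2$ gives
$$\Pr(X\ge2r\mu)\le\mu^r\Big/\binom{2r\mu}{r}\le2^{-i^2}.$$

Finally, a $(k-1)$-dimensional affine subspace passing within $2\tau$ of $[0,1]^d$ is described by a bounded base point and $k-1$ orthonormal vectors. Round these to a grid whose mesh is a sufficiently small multiple of $\tau$. Every point of the cube within $2\tau$ of the original subspace is then within $3\tau$ of the rounded one. There are $\lesssim\tau^{-dk}\le2^{idk}$ rounded subspaces, so a union bound gives (iii) with positive probability. Subspaces of smaller dimension are contained in ones of dimension $k-1$. Q.E.D.

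We now place all these point sets in the level sets of one function. Isotonic means nondecreasing in each coordinate.

**Theorem 4:** For $\beta\in\{1,2\}$ there is an isotonic Lipschitz function $f:R^n\to R$, quasi-convex if $\beta=1$ and convex if $\beta=2$, with the following property for all sufficiently small $\varepsilon$. If $E_1,\dots,E_N$ are subspaces of dimension at most $k$ and
$$\max_{1\le r\le N}\ \inf\{f(w)\mid w-x\in E_r^\perp\}\ge f(x)-\varepsilon\qquad\text{for all }x\in3nB,\tag{6}$$
then
$$N\gtrsim\varepsilon^{-(n-1+1/\beta)\theta}\,\big(\log(1/\varepsilon)\big)^{-6n-6}.$$

**Proof:** Write $x=(x_1,x')\in R\times R^d$ and let
$$q(x')=\max_{p\in[0,1]^d}\big(p\cdot x'-|p|^2/2\big).$$
On the cube, $q(x')=|x'|^2/2$. For every $i\ge i_0$, with $i_0$ large, take the parameters above and the points of Lemma 3. For $1\le j\le M$ define a level
$$t=1+1/i+j(16i\varepsilon)^{1/\beta}$$
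and a function
$$q_t(x')=\max\Big\{q(x')-\delta^2/2,\ \max_{a\in\mathcal A}\big(p(a,j)\cdot x'-|p(a,j)|^2/2\big)\Big\}.$$
The levels belonging to $i$ lie in $(1+1/i,\ 1+1/i+16i^{-3}]$. So they are at distance at least $1/(2i^2)$ from the levels belonging to any larger index. Let $T\subset[1,2]$ be the set of all levels.

Each $q_t$ is convex, with subgradients in $[0,1]^d$. For fixed $i$ and $j$, the balls of radius $\delta$ about the points $p=p(a,j)$ are disjoint and lie in the cube. The convex function $q(x')-p\cdot x'+|p|^2/2$ equals $|x'-p|^2/2$ on the ball about $p$, and hence is at least $\delta^2/2$ outside it. Therefore
$$q_t(x')=q(x')-\tfrac12\min\Big\{\delta,\ \min_a|x'-p(a,j)|\Big\}^2.\tag{7}$$

For two levels with the same index $i$, (7) and Lemma 3(ii) give $|q_t-q_{t'}|\le4i\varepsilon|j-j'|$. For different indices, the smaller being $i$, (7) gives $|q_t-q_{t'}|\le i^{-6}/2$. In both cases
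$$|q_t-q_{t'}|\le|t-t'|^\beta/4\qquad(t,t'\in T).\tag{8}$$
Put $\psi_t(x)=x_1+q_t(x')$ and define
$$f=\sup_{t\in T}\min\{t,\ 2\psi_t-t\}\quad(\beta=1),\qquad f=\sup_{t\in T}\big(t\psi_t-t^2/2\big)\quad(\beta=2).$$
Both functions are finite, isotonic and Lipschitz. The first is quasi-convex and the second is convex.

We claim that, for $t\in T$ and $\varepsilon>0$,
$$\psi_t(x)=t\ \text{ and }\ \psi_t(w)=t-2\varepsilon\quad\text{imply}\quad f(w)<f(x)-\varepsilon.\tag{9}$$
For $\beta=1$ we have $f(x)\ge t$. The terms of $f(w)$ with $t'<t-3\varepsilon/2$ are at most $t-3\varepsilon/2$. By (8), the others are at most
$$t-4\varepsilon+(t-t')+|t-t'|/2\le t-7\varepsilon/4.$$
For $\beta=2$ we have $f(x)\ge t^2/2$, while (8) and $1\le t'\le2$ give
$$t'\psi_{t'}(w)-\frac{t'^2}2\le\frac{t^2}2-\frac{(t-t')^2}2+\frac{t'(t-t')^2}4-2\varepsilon t'\le\frac{t^2}2-2\varepsilon.$$
This proves (9).

Now assume (6). Increasing $\varepsilon$ by a factor less than 2, we may suppose $\varepsilon=2^{-i}$. For a pair $(a,j)$ with level $t$, let $p=p(a,j)$ and $x=(t-|p|^2/2,\ p)$. Then $x\in3nB$ and $\psi_t(x)=t$. By (7), $\psi_t=t-2\varepsilon$ on $x+Z_p$, where
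$$Z_p=\{(-2\varepsilon-p\cdot v,\ v)\mid|v|\le\delta\}.$$
By (6) and (9), some $E_r^\perp$ misses the compact convex set $Z_p$. Separation gives $y\in E_r$ with $y\cdot u<0$ for all $u\in Z_p$.

Taking $v=0$ shows $y_1>0$, so we may scale $y$ to $(1,y')$. Then $(y'-p)\cdot v<2\varepsilon$ for all $|v|\le\delta$, that is, $|y'-p|<2\tau$.

Thus every $p(a,j)$ is within $2\tau$ of one of the affine subspaces $\{y'\mid(1,y')\in E_r\}$. These have dimension at most $k-1$. Lemma 3(iii) and (5) now give the bound on $N$. Q.E.D.

**Corollary 4.1:** For every $n\ge2$ and $1\le k\le n-1$, the exponents in Theorems 2 and 3 cannot be lowered. This remains so if arbitrary $k$-dimensional subspaces replace sheets and the constant may depend on $f$.

**Proof:** If $y\in E$, then $\varphi(x,y)\le\inf\{f(w)\mid w-x\in E^\perp\}$. The functions of Theorem 4 are Lipschitz and satisfy $f=f^q$. Take $W=3nB$. The conclusion of Theorem 2 for $\beta=1$, or of Theorem 3 for $\beta=2$, then implies (6) with a constant multiple of $\varepsilon$. Q.E.D.

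## 5. *Surrogate duality*

Let $S$ be any nonempty set, $f_0:S\to R$ and $G:S\to R^n$, so that $n$ is now the number of constraints. Consider the optimal value function
$$F(b)=\inf\{f_0(x)\mid G(x)\ge b,\ x\in S\}.$$
A nonnegative $k\times n$ matrix $\Lambda$ defines the relaxation
$$\sigma(b,\Lambda)=\inf\{f_0(x)\mid\Lambda G(x)\ge\Lambda b,\ x\in S\}\le F(b).$$
The ordinary surrogate dual is $D(b)=\sup_{\lambda\ge0}\sigma(b,\lambda)$, with $\lambda$ a single row. We call $\Lambda$ a *partial aggregation* if it keeps $k-1$ constraints and replaces the others by one nonnegative combination of them. Let $\mathbf 1=(1,\dots,1)$.

**Theorem 5:** Let $W$ be a ball of radius $R$ and $0<\varepsilon\le R$.

(i) For every such program there is a list $\mathcal L$ of $\lesssim(R/\varepsilon)^{n\theta}$ partial aggregations with
$$D(b-\varepsilon\mathbf 1)\le\max_{\Lambda\in\mathcal L}\sigma(b,\Lambda)\le F(b)\qquad(b\in W).$$
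If $F$ is quasi-convex, the left side may be replaced by $F(b-\varepsilon\mathbf 1)$.

(ii) If at each point of $W$ the function $F$ is finite and has a subgradient of norm at most $L>0$, there is a list $\mathcal L$ of $\lesssim(R/\varepsilon)^{(n-1/2)\theta}$ partial aggregations with
$$F(b)-L\varepsilon\le\max_{\Lambda\in\mathcal L}\sigma(b,\Lambda)\le F(b)\qquad(b\in W).$$

(iii) Neither exponent can be lowered, even if the list may contain arbitrary nonnegative $k\times n$ matrices.

**Proof:** Let $\varphi$ refer to $F$. For $y\ge0$ we have $\varphi(b,y)=\sigma(b,y)$. Indeed, $y\cdot G(x)\ge y\cdot b$ holds exactly when $G(x)\ge b'$ for some $b'$ with $y\cdot b'\ge y\cdot b$.

If $y$ has a negative coordinate, lowering that coordinate of any $b'$ brings $b'$ into the half-space without increasing $F$. Hence $\varphi(b,y)=\inf F=\varphi(b,0)$. This recovers the identity $D=F^{**}$ of [7]. Since every sheet contains 0, it also shows that the multipliers in Theorems 2 and 3 may be taken nonnegative.

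To the sheet $E(J,v)$ associate the partial aggregation $\Lambda$ that keeps the constraints outside $J$ and combines those in $J$ with weights $\max(v_i,0)$. Every nonnegative $y\in E(J,v)$ is a nonnegative combination of the rows of $\Lambda$. So $\sigma(b,\Lambda)\ge\varphi(b,y)$.

Both $D$ and $F$ are isotonic, and $b+u\ge b-\varepsilon\mathbf 1$ when $|u|\le\varepsilon$. Thus (i) follows from Theorem 2, and (ii) follows from Theorem 3.

For (iii), take $S=R^n$, $G(x)=x$, and let $f_0$ be one of the functions of Theorem 4. Then $F=f_0$ by isotonicity, and $D=F$ because $F$ is continuous and quasi-convex. If $E$ is the row space of $\Lambda$, then
$$\sigma(b,\Lambda)\le\inf\{F(w)\mid w-b\in E^\perp\}.$$
Since $F$ is Lipschitz, a list satisfying (i) or (ii) on $3nB$ gives (6) with a constant multiple of $\varepsilon$, and Theorem 4 applies. Q.E.D.

Part (i) requires no constraint qualification, and the list is fixed before the right-hand side is known. With four constraints, for example, the optimal exponent is $8/5$ for relaxations with two constraints and $1$ for relaxations with three. Under the hypothesis of (ii) these become $7/5$ and $7/8$.

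When $F$ is not quasi-convex, the guarantee in (i) is relative to the ordinary surrogate dual $D$. We make no claim about the possibly larger optimum over all $k$-row matrices.

## References

[1] ARYA, S., DA FONSECA, G.D. and MOUNT, D.M., "Optimal Area-Sensitive Bounds for Polytope Approximation", arXiv:2306.15648.

[2] BERMAN, S.M., "Local Nondeterminism and Local Times of Gaussian Processes", *Indiana Univ. Math. J.*, 23 (1973) 69-94.

[3] BRONSHTEIN, E.M. and IVANOV, L.D., "The Approximation of Convex Sets by Polyhedra", *Siberian Math. J.*, 16 (1975) 852-853.

[4] DUDLEY, R.M., "Metric Entropy of Some Classes of Sets with Differentiable Boundaries", *J. Approx. Theory*, 10 (1974) 227-236.

[5] GLOVER, F., "Surrogate Constraints", *Oper. Res.*, 16 (1968) 741-749.

[6] ———, "Surrogate Constraint Duality in Mathematical Programming", *Oper. Res.*, 23 (1975) 434-451.

[7] GREENBERG, H.J. and PIERSKALLA, W.P., "Quasi-Conjugate Functions and Surrogate Duality", *Cahiers Centre Études Rech. Opér.*, 15 (1973) 437-448.

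[8] MARTÍNEZ-LEGAZ, J.E., "Exact Quasiconvex Conjugation", *Z. Oper. Res.*, 27 (1983) 257-266.

[9] MÜLLER, B., MUÑOZ, G., GASSE, M., GLEIXNER, A., LODI, A. and SERRANO, F., "On Generalized Surrogate Duality in Mixed-Integer Nonlinear Programming", arXiv:1912.00356.

[10] NASZÓDI, M., NAZAROV, F. and RYABOGIN, D., "Fine Approximation of Convex Bodies by Polytopes", arXiv:1705.01867.

[11] PARK, Y. and KIM, Y., "Structure-Preserving Neural Approximation of Convex, Semiconvex, and Quasiconvex Functions", arXiv:2611.24325.

[12] PASSY, U. and PRISMAN, E.Z., "Conjugacy in Quasi-Convex Programming", *Math. Programming*, 30 (1984) 121-146.

[13] PENOT, J.-P. and VOLLE, M., "On Quasi-Convex Duality", *Math. Oper. Res.*, 15 (1990) 597-625.

[14] PENOT, J.-P. and ZĂLINESCU, C., "Elements of Quasiconvex Subdifferential Calculus", *J. Convex Anal.*, 7 (2000) 243-269.

[15] ROCKAFELLAR, R.T., *Convex Analysis*, Princeton University Press, 1970.

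[16] ROGERS, C.A., "A Note on Coverings", *Mathematika*, 4 (1957) 1-6.
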